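# Measuring the True Distance from Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The true distance from calibration is the $\ell_1$ distance from a predictor to the nearest perfectly calibrated one. Błasiok, Gopalan, Hu and Nakkiran proposed it as the ground truth for calibration, and showed that prediction-label pairs determine it only up to a quadratic gap. We determine when this gap can be closed, and at what cost, if an example can be labeled more than once.

Our two main results concern domains without heavy points. First, no bounded number of labels per example removes the gap. With $n\ge \mathrm{poly}(m/\varepsilon)$ examples and $m$ labels each, distance $\varepsilon$ can be distinguished from $\varepsilon+\Delta$ exactly when $\Delta$ is at least of order $\min\{\tau,\sqrt{\varepsilon\tau}\}$, where $1/\tau=\min\{m,\sqrt{m\log n}\}$. Second, an uneven allocation of labels closes the gap at almost no cost. With $\varepsilon^{-2-o(1)}$ labels in total, one can approximate the true distance within a factor $\varepsilon^{-o(1)}$ and additive error $\varepsilon$. This is essentially the number of labels needed to estimate the bias of one coin.

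On arbitrary domains, $\mathrm{poly}(1/\varepsilon)$ labels give additive error $\varepsilon$. In contrast, beating the quadratic gap with ordinary samples from a domain of size $N$ takes $N^{1-o(1)}$ samples.

## 1 Introduction

A probabilistic predictor is calibrated if, among the inputs on which it predicts $v$, the label is $1$ with probability $v$. Real predictors never satisfy this exactly, so we need to say how far from it they are. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] proposed the following answer.

**Definition 1.1.** Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, with $\mathcal X$ discrete. The *true distance from calibration* of $f:\mathcal X\to[0,1]$ is
$$\mathsf{dCE}_{\mathcal D}(f)=\inf\big\{\mathbb E|f(x)-g(x)| \;:\; g:\mathcal X\to[0,1],\ \mathbb E[y\mid g(x)]=g(x)\big\}.$$

They judge every other calibration measure by how well it approximates $\mathsf{dCE}$. They also prove a *quadratic barrier*: the distribution of $(f(x),y)$ can be consistent both with distance $\varepsilon$ and with distance $\Omega(\sqrt\varepsilon)$. The ground truth of the theory therefore cannot be measured from the usual data.

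An example shows why. On a large domain, let $f$ equal $1/2+\alpha$ on one half of the points and $1/2-\alpha$ on the other, and let the labels be balanced on each half. If every label is a fair coin toss, the only calibrated predictor is the constant $1/2$, at distance $\alpha$. If the labels are determined by $x$, we can calibrate $f$ by exchanging an $O(\alpha)$ fraction of the points between the halves, at cost $O(\alpha^2)$. The two cases look the same until some point is labeled twice.

A second label is often available. We can ask another annotator, rerun a simulator, or draw another answer from a language model whose correctness $f$ predicts. Two labels per example immediately resolve the example above. This suggests a basic question:

> *How many labels, per example and in total, does it take to measure the true distance from calibration?*

### 1.1 Summary of Our Contributions

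- **The exact barrier for every number of labels (Theorem 2.2).** The quadratic barrier survives two labels per example, and any other fixed number. We determine the smallest detectable gap up to constants, jointly in the distance, the number of labels per example and the number of examples.

- **Breaking the barrier with a near-optimal number of labels (Theorem 2.4).** For every fixed $\eta>0$, one can distinguish distance $\varepsilon^{1+\eta}$ from distance $\varepsilon$ in polynomial time with $\tilde O(\varepsilon^{-2})$ labels. Even distinguishing $0$ from $\varepsilon$ takes $\Omega(\varepsilon^{-2})$.

- **Two new calibration measures (Theorems 5.2 and 7.2).** The first interpolates between smooth calibration and a constant-factor dual description of the true distance. The second, *tree calibration*, is a multiscale form of binning that approximates the true distance almost linearly.

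- **Dependence on the domain (Corollary 2.3 and Theorem 2.5).** With ordinary samples, we raise the lower bound for beating the barrier from $\sqrt{|\mathcal X|}$ to $|\mathcal X|^{1-o(1)}$. With repeated labels, the dependence on $\mathcal X$ disappears.

**Organization of this paper.** Section 2 states the results and Section 3 discusses related work. Section 4 collects basic tools. Sections 5 and 6 prove the upper and lower bounds for $m$ labels per example. Section 7 introduces tree calibration, and Section 8 shows how to estimate it.

## 2 Overview of Our Results

### 2.1 Framework

Write $f^*(x)=\mathbb E[y\mid x]$. An *auditor* draws examples $x$ from the marginal of $\mathcal D$ and sees $x$ and $f(x)$. It may request labels for any example it has drawn, and each request returns an independent $\mathrm{Bernoulli}(f^*(x))$ bit. An *$(n,m)$-auditor* makes at most $n$ draws and requests at most $m$ labels per draw. It *distinguishes* two cases if it answers correctly with probability at least $2/3$ on every instance of either case.

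The *profile* of $(\mathcal D,f)$ is the law $\Lambda$ of $(v,p)=(f(x),f^*(x))$. More generally, we call any distribution on $[0,1]^2$ a profile.

**Definition 2.1.** A *correction* is a random variable $u\in[0,1]$ jointly distributed with $(v,p)\sim\Lambda$. It is *calibrated* if $\mathbb E[p\mid u]=u$. The *randomized distance* $\mathsf{rCE}(\Lambda)$ is the infimum of $\mathbb E|u-v|$ over calibrated corrections.

This is Definition 1.1 with $g$ allowed to toss coins. The coins matter only if the domain has heavy points. If no point has probability above $\beta$, then Lemma 4.2 gives
$$\mathsf{rCE}\le\mathsf{dCE}\le\mathsf{rCE}+3\beta^{1/3}. \tag{1}$$
We state our efficient algorithms for $\mathsf{rCE}$, where they need no assumption. By (1), they apply to $\mathsf{dCE}$ whenever $\beta^{1/3}$ is small compared to the desired accuracy.

### 2.2 The Limits of Bounded Repetition

Throughout, $c$ and $C$ denote positive absolute constants.

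**Theorem 2.2.** *Let $m\ge1$, $\varepsilon\in(0,1/4]$ and $n\ge(2m/\varepsilon)^C$. Put*
$$\tau=\frac1{\min\{m,\sqrt{m\log n}\}},\qquad \Delta=\min\{\tau,\sqrt{\varepsilon\tau}\}.$$

*(a) A polynomial-time $(n,m)$-auditor distinguishes $\mathsf{rCE}\le\varepsilon$ from $\mathsf{rCE}\ge\varepsilon+C\Delta$.*

*(b) No $(n,m)$-auditor distinguishes $\mathsf{dCE}\le\varepsilon$ from $\mathsf{dCE}\ge\varepsilon+c\Delta$. This holds for the uniform distribution on any sufficiently large domain, and also for $\mathsf{rCE}$.*

For fixed $m$ and small $\varepsilon$, the gap is $\Theta(\sqrt{\varepsilon/m})$. More labels improve the constant in the quadratic barrier, but never the exponent. The same construction applies to ordinary samples.

**Corollary 2.3.** *Let $m\ge 1$, $\varepsilon\le 1/(4m)$ and $N\ge(2m/\varepsilon)^C$. For the uniform distribution on $N$ points, distinguishing $\mathsf{dCE}\le\varepsilon$ from $\mathsf{dCE}\ge\varepsilon+c\sqrt{\varepsilon/m}$ requires at least $N^{1-1/(m+1)}/10$ samples $(x,f(x),y)$.*

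### 2.3 Beyond the Barrier

**Theorem 2.4.** *Let $\varepsilon\in(0,1/4]$ and let $1\le r\le\log_2(1/\varepsilon)$ be an integer. There is an auditor that draws $O(r^2\varepsilon^{-2-2/r})$ examples, requests at most*
$$\varepsilon^{-2}\,\big(C\log(1/\varepsilon)\big)^{3r+3}$$
*labels, and outputs a number $\hat e$ such that, with probability at least $0.9$,*
$$\mathsf{rCE}-\varepsilon\ \le\ \hat e\ \le\ Cr\varepsilon^{-1/r}\cdot\mathsf{rCE}+\varepsilon .$$
*Its running time is $\mathrm{poly}(1/\varepsilon)$ times the number of labels.*

For fixed $r$, this separates distance $O(\varepsilon^{1+1/r})$ from distance $\Omega(\varepsilon)$ with $\tilde O(\varepsilon^{-2})$ labels. For $r\approx\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, the factor is $\varepsilon^{-o(1)}$ and the number of labels is $\varepsilon^{-2-o(1)}$. The exponent $2$ is optimal, since for $f\equiv1/2$ the auditor must tell $f^*\equiv1/2$ from $f^*\equiv1/2+3\varepsilon$.

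The auditor gives few labels to many examples and many labels to a few. Deep repetition is unavoidable. By Theorem 2.2(b), separating $\varepsilon^{1+\eta}$ from $\varepsilon$ with polynomially many examples requires $\tilde\Omega(\varepsilon^{-2+2\eta})$ labels on some single example.

A purely additive guarantee is also possible, even with heavy points.

**Theorem 2.5.** *For every $\mathcal D$ and $f$, one can estimate $\mathsf{rCE}$ within $\pm\varepsilon$ using $\tilde O(\varepsilon^{-3})$ examples and labels. One can estimate $\mathsf{dCE}$ within $\pm\varepsilon$ using $\mathrm{poly}(1/\varepsilon)$ examples and labels. Both estimates succeed with probability at least $0.9$.*

The estimators of Theorem 2.5 take time exponential in $\mathrm{poly}(1/\varepsilon)$. We leave open whether $\varepsilon^{-2-o(1)}$ labels suffice for purely additive error.

### 2.4 The Main Idea

Call $z=p-v$ the *residual* of a point. To calibrate a predictor, we must bring positive and negative residuals together so that they cancel. Moving a prediction by $\ell$ costs $\ell$ and carries a residual of $z$. A point is therefore worth moving only over distances up to about $|z|$.

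Dually, the weight function that witnesses miscalibration must be smooth at scale $|z|$ on the points with residual $z$. An auditor that knows $p$ only to accuracy $\tau$ must use weights that are smooth at scale at least $\tau$, and this leads to the term $\sqrt{\varepsilon\tau}$.

For Theorem 2.4, we arrange the scales in a tree of depth $r$. The dual problem becomes $r$ nested layers of maxima and expectations. Each layer can be estimated with only a polylogarithmic overhead.

## 3 Related Work

**Distance from calibration.** Our starting point is [BGHN23]. They prove the quadratic barrier for one label, relate smooth calibration [KF08] to a lower bound on $\mathsf{dCE}$ by linear programming duality, and analyze randomly shifted bins. We use both techniques.

Gopalan, Stavropoulos, Talwar and Tankala [GSTT26] show that beating the quadratic gap for the upper distance of [BGHN23] takes $\Omega(\sqrt N)$ samples on a support of size $N$. Qiao [Qia26] proves an $\Omega(\sqrt N/\varepsilon)$ lower bound and an $O(N/\varepsilon^2)$ upper bound for additive estimation of $\mathsf{dCE}$. He also shows that exact computation is NP-hard, and gives an approximation scheme that restricts the calibrated predictor to few values. Rounding of fractional solutions is studied in [QZ24, WY26]. The lemmas of Section 4 are routine adaptations of these ideas.

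**Repeated labels.** Johnson, Tarlow, Duvenaud and Maddison [JTDM24] and Ahdritz et al. [AGGPW24] use several labels per example to separate model error from label noise. Our access model is theirs, with a variable number of labels. Their goal is the calibration of higher-order predictors. To our knowledge, the true distance has not been studied in this model.

**Populations of coins.** Tian, Kong and Valiant [TKV17] and Vinayak, Kong, Valiant and Kakade [VKVK19] learn the distribution of the biases of $n$ coins from $m$ tosses each. Their earthmover rates are $1/m$ and $1/\sqrt{m\log n}$. This accounts for the branch $\Delta=\tau$ of Theorem 2.2, and we use one of their lemmas. The branch $\sqrt{\varepsilon\tau}$ is smaller than the error in learning the profile, and needs a different argument. Priors with equal moments and different mean absolute values are classical [LNS99, CL11], as is the Jackson kernel.

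**Trees and multilevel sampling.** Random tree metrics go back to Bartal [Bar96], and randomly shifted grids are a standard tool for transport problems [IT03]. Multilevel Monte Carlo [Gil08] has been applied recursively to nested expectations and multistage optimization [SW23, SHK26]. Lemma 8.1 is a version of that method. Our contribution is to show that the true distance is approximated by a nested expectation of small depth.

## 4 The Randomized Distance to Calibration

Let $U_K=\{0,1/K,\dots,1\}$. For any correction $u$, calibrated or not, define
$$\mathrm{cost}(u)=\mathbb E|u-v|+\mathbb E\big|\mathbb E[p-u\mid u]\big|.$$

**Lemma 4.1.**

*(a) $\mathsf{rCE}(\Lambda)=\inf_u\mathrm{cost}(u)$. If $u$ is a deterministic function of $x$, then also $\mathsf{dCE}\le\mathrm{cost}(u)$.*

*(b) If $u$ is calibrated, rounding it to the nearest point of $U_K$ gives a correction of cost at most $\mathbb E|u-v|+1/K$.*

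*(c) Replacing $(v,p)$ by a coupled pair $(v',p')$ changes $\mathrm{cost}(u)$, and hence $\mathsf{rCE}$, by at most $\mathbb E|v-v'|+\mathbb E|p-p'|$.*

*Proof.* For (a), the correction $u'=\mathbb E[p\mid u]$ is calibrated and satisfies $\mathbb E|u'-v|\le\mathrm{cost}(u)$. Conversely, a calibrated $u$ has cost $\mathbb E|u-v|$. For (b), the rounded value $\bar u$ satisfies $|\bar u-u|\le1/(2K)$ and $\mathbb E[p-\bar u\mid\bar u]=\mathbb E[u-\bar u\mid \bar u]$. Part (c) is the triangle inequality. ∎

For $H\subseteq\mathcal X$, let $\mathrm{opt}_H$ be the infimum of the cost over randomized maps $u:\mathcal X\to U_K$ that are deterministic on $H$.

**Lemma 4.2.** *If every point outside $H$ has probability at most $\beta$, then*
$$\mathrm{opt}_H-1/K\le\mathsf{dCE}\le\mathrm{opt}_H+\sqrt{(K+1)\beta}.$$
*Moreover, (1) holds.*

*Proof.* The left inequality follows from Lemma 4.1(b).

For the right inequality, fix $u$ and sample its value once at each point, independently. This gives a deterministic map $\hat u$. The first term of the cost is unchanged in expectation. Let $\mu$ be the marginal on $\mathcal X$. For $t\in U_K$, the sum $\sum_x\mu(x)(f^*(x)-t)\mathbf 1(\hat u(x)=t)$ has mean $\mathbb E[(p-t)\mathbf 1(u=t)]$ and variance at most $\beta\Pr[u=t]$. So the second term grows in expectation by at most
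$$\sum_t\sqrt{\beta\Pr[u=t]}\le\sqrt{(K+1)\beta}.$$
Now apply Lemma 4.1(a).

In (1), the left inequality is immediate. For the right one, take $H=\emptyset$ and $K=\lceil\beta^{-1/3}\rceil$, and use $\mathrm{opt}_\emptyset\le\mathsf{rCE}+1/K$. ∎

**Lemma 4.3.** *For a finite $U\subseteq[0,1]$ and $s:U\to[-1,1]$, let $R_s(v,p)=\min_{t\in U}\big(|t-v|+s(t)(p-t)\big)$. The infimum of the cost over $U$-valued corrections equals $\max_s\mathbb E R_s(v,p)$. In particular, some $s:U\to[-1,1]$ satisfies*
$$\mathsf{rCE}(\Lambda)\le2\,\mathbb E\min_{t\in U}\big(|t-v|+s(t)z\big). \tag{2}$$

*Proof.* We have $\mathrm{cost}(u)=\max_s\mathbb E[|u-v|+s(u)(p-u)]$. The expectation is affine in $s$. It is also linear in the vector with entries $\mathbb E|u-v|$ and $\mathbb E[(p-t)\mathbf 1(u=t)]$, which ranges over a bounded convex set. By the minimax theorem we may exchange the infimum and the maximum. For fixed $s$, the best $u$ is a pointwise minimizer, which gives $\mathbb ER_s$.

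For (2), use $s(t)(p-t)\le s(t)z+|t-v|$ and replace $s$ by $s/2$. ∎

**Lemma 4.4.** *If $\hat\Lambda$ is the empirical distribution of $n$ independent draws from $\Lambda$, then $\mathbb E|\mathsf{rCE}(\hat\Lambda)-\mathsf{rCE}(\Lambda)|=O(n^{-1/2})$.*

*Proof.* Let $\mathcal R$ be the class of functions on $[0,1]^2$ that are bounded by $2$, are $1$-Lipschitz in each variable, and are concave in $p$. It contains every $R_s$. Applying Lemma 4.3 to $U_K$ and letting $K\to\infty$ shows that the error is at most $\sup_{R\in\mathcal R}|\mathbb E_{\hat\Lambda}R-\mathbb E_\Lambda R|$.

Bounded $1$-Lipschitz concave functions on $[0,1]$ have uniform $\gamma$-covers of log-size $O(\gamma^{-1/2})$ [Bro76]. Using one such cover at each of $O(1/\gamma)$ values of $v$ gives covers of $\mathcal R$ of log-size $O(\gamma^{-3/2})$. Dudley's entropy integral bounds the expected supremum by $O(n^{-1/2})\int_0^4\gamma^{-3/4}\,d\gamma$. ∎

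## 5 Smooth Calibration and the True Distance

Smooth calibration tests the residual against Lipschitz weights $w(v)$. We let the weight also see a noisy copy of $p$, provided that it is nonincreasing in that copy.

**Definition 5.1.** For $\tau\in(0,1]$, a *$\tau$-blur* $B$ maps each $p\in[0,1]$ to a random $q\in[0,1]$ such that $q$ is stochastically nondecreasing in $p$ and $\mathbb E|q-p|\le\tau$.

Let $\mathcal W_\tau$ consist of the functions $w:[0,1]^2\to[-1,1]$ that are nonincreasing in $q$ and Lipschitz in $v$, with
$$|\partial_vw(v,q)|\le\frac1{\max\{|q-v|,\tau\}}\quad\text{for every $q$ and almost every $v$}.$$
The *blurred smooth calibration error* is
$$\mathsf{smCE}_B(\Lambda)=\sup_{w\in\mathcal W_\tau}\mathbb E[(p-v)\,w(v,q)].$$

**Theorem 5.2.** *For every $\tau$-blur $B$ and every profile,*
$$\tfrac13\,\mathsf{smCE}_B\le\mathsf{rCE}\le8\,\mathsf{smCE}_B+14\sqrt{\tau\cdot\mathsf{smCE}_B}.$$

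With $q\equiv1/2$ and $\tau=1$, this is the quadratic relation of [BGHN23] for ordinary smooth calibration, stated for $\mathsf{rCE}$. With $q=p$ and $\tau\to0$, it characterizes $\mathsf{rCE}$ up to a constant factor. We prove the easier inequality first.

*Proof of Theorem 5.2 (Part 1).* Fix $w\in\mathcal W_\tau$. For fixed $p$ and $q$, the derivative of $v\mapsto(p-v)w(v,q)$ has absolute value at most
$$1+\frac{|p-v|}{\max\{|q-v|,\tau\}}\le2+\frac{|p-q|}\tau.$$
Let $W(v,p)$ be the average of $w(v,q)$ over the blur of $p$. Then $(p-v)W(v,p)$ is $3$-Lipschitz in $v$. Also $W$ is nonincreasing in $p$, so $(p-u)W(u,p)\le(p-u)W(u,u)$. For any calibrated correction $u$, we conclude that
$$\mathbb E[(p-v)W(v,p)]\le3\,\mathbb E|u-v|+\mathbb E[(p-u)W(u,u)]=3\,\mathbb E|u-v|.\qquad∎$$

*Proof of Theorem 5.2 (Part 2).* Write $M=\mathsf{smCE}_B(\Lambda)$ and fix $\lambda\in(0,1/2]$.

*Step 1: a witness that sees the residual.* Let $K=\lfloor1/(2\lambda\tau)\rfloor\ge1$. Take $s$ from (2) with $U=U_K$, and extend it piecewise linearly to $[0,1]$. The extension is $1/(\lambda\tau)$-Lipschitz. Define
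$$\psi(v,z)=\min_{t\in[0,1]}\big(|t-v|+s(t)z\big).$$
Unbiased rounding of $t$ to a neighboring grid point preserves the expectation of $s(t)$. It moves $t$ by at most $1/(2K)\le2\lambda\tau$ on average. Hence (2) gives
$$\mathbb E\,\psi(v,z)\ge\mathsf{rCE}/2-2\lambda\tau. \tag{3}$$

The function $\psi$ is $1$-Lipschitz in each variable. We can write $\psi(v,z)=zS(v,z)$, where
$$S(v,z)=\begin{cases}\min_t\big(s(t)+|t-v|/z\big)&z>0,\\ s(v)&z=0,\\ \max_t\big(s(t)-|t-v|/|z|\big)&z<0.\end{cases}$$
This formula shows that $|S|\le1$ and that $S$ is nonincreasing in $z$. The Lipschitz bound on $s$ shows that $S(v,z)=s(v)$ whenever $|z|\le\lambda\tau$.

*Step 2: a witness that sees only the blur.* We shrink the noisy residual before using it, and set
$$w(v,q)=\frac\lambda2\,S\big(v,\lambda(q-v)\big).$$
This function is continuous, bounded by $1$ and nonincreasing in $q$. Where $|q-v|\le\tau$, it equals $\lambda s(v)/2$, so $|\partial_vw|\le1/(2\tau)$. Where $|q-v|\ge\tau$, it equals $\psi(v,\lambda(q-v))/(2(q-v))$. The numerator is $(1+\lambda)$-Lipschitz in $v$ and is at most $\lambda|q-v|$ in absolute value. So in this region
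$$|\partial_vw|\le\frac{1+2\lambda}{2|q-v|}\le\frac1{|q-v|}.$$
Thus $w\in\mathcal W_\tau$.

*Step 3: comparing the witnesses.* Fix $(v,p)$ with $z>0$, and put $z'=\lambda(q-v)=\lambda z+\lambda(q-p)$. If $z'\le z$, then $zS(v,z')\ge zS(v,z)$ by monotonicity. If $z'>z$, then $q-p>z/(2\lambda)$. By Markov's inequality this has probability at most $2\lambda\tau/z$, and when it happens we lose at most $2z$. The expected loss is therefore at most $4\lambda\tau$.

The case $z<0$ is symmetric, and there is no loss when $z=0$. Together with (3), this gives
$$M\ge\frac\lambda2\Big(\frac{\mathsf{rCE}}2-6\lambda\tau\Big),\qquad\text{that is,}\qquad\mathsf{rCE}\le\frac{4M}\lambda+12\lambda\tau.$$
Choose $\lambda=\min\{1/2,\sqrt{M/(3\tau)}\}$, or let $\lambda\to0$ if $M=0$. ∎

### 5.1 What Low Moments Determine

From $d$ labels per example we can estimate polynomials of degree $d$ in $p$. Define
$$\rho_d(\Lambda,\Lambda')=\sup_R|\mathbb E_\Lambda R-\mathbb E_{\Lambda'}R|,$$
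where $R:[0,1]^2\to[-1,1]$ is measurable and each $R(v,\cdot)$ is a polynomial of degree at most $d$.

**Theorem 5.3.** *Let $d\ge1$ and $a=\mathsf{rCE}(\Lambda)+\rho_d(\Lambda,\Lambda')$. Then*
$$\mathsf{rCE}(\Lambda')\le a+C\min\{1/d,\sqrt{a/d}\}.$$

To prove this we need a polynomial blur. The identity
$$\Big(\frac{\sin k\theta}{\sin\theta}\Big)^2=\sum_{|j|<k}(k-|j|)e^{2ij\theta} \tag{4}$$
shows that there is a polynomial $J_k$ of degree $4k-4$ with $J_k(\sin\theta)=(\sin k\theta/\sin\theta)^4$. This is the Jackson kernel. On $[-1,1]$ it satisfies $0\le J_k(t)\le\min\{k^4,t^{-4}\}$, and $J_k(t)\ge(2k/\pi)^4$ for $|t|\le1/k$.

**Lemma 5.4.** *For every $d\ge1$ there is a $\tau$-blur with $\tau=O(1/d)$ such that, for every bounded measurable $F$, the function $p\mapsto\mathbb E[F(q)\mid p]$ is a polynomial of degree at most $d-1$.*

*Proof.* For $d=1$, take $q\equiv1/2$. Otherwise let $k=\lfloor(d+2)/4\rfloor$, and let $Z$ have density $h\propto J_k$ on $[-1,1]$. The bounds above give $\int J_k=\Omega(k^3)$ and $\int|t|J_k(t)\,dt\le2k^2$. So $\mathbb E|Z|=O(1/d)$.

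Let $q$ be $p+Z$ clipped to $[0,1]$. This is monotone in $p$, and $|q-p|\le|Z|$. Finally,
$$\mathbb E[F(q)\mid p]=F(0)\int_{-1}^{-p}h+F(1)\int_{1-p}^1h+\int_0^1F(t)h(t-p)\,dt$$
is a polynomial of degree at most $4k-3\le d-1$. ∎

*Proof of Theorem 5.3.* Let $B$ be the blur of Lemma 5.4.

Suppose that $a\le1/d$. Each test $(p-v)W(v,p)$ is bounded by $1$ and has degree at most $d$ in $p$. Hence
$$\mathsf{smCE}_B(\Lambda')\le\mathsf{smCE}_B(\Lambda)+\rho_d\le3a.$$
Theorem 5.2 now gives $\mathsf{rCE}(\Lambda')\le24a+14\sqrt{3\tau a}=O(\sqrt{a/d})$.

Suppose that $a>1/d$. By Lemma 5.4, the laws of $(v,q)$ under $\Lambda$ and $\Lambda'$ are within total variation $\rho_d/2$. By Lemma 4.1(c), their randomized distances differ by at most $\rho_d$. Replacing $q$ by $p$ changes each by at most $\tau$. So $\mathsf{rCE}(\Lambda')\le a+2\tau$. ∎

### 5.2 The Auditor

Let $T_j$ be the Chebyshev polynomial of degree $j$. We use the following fact [VKVK19, Lemma 4.4]: for $j\le m$,
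$$T_j(2p-1)=\sum_{l=0}^mc_{j,l}\binom mlp^l(1-p)^{m-l}\quad\text{with}\quad|c_{j,l}|\le(m+1)e^{j^2/m}.$$
Thus, if $l$ of the $m$ labels equal $1$, then $c_{j,l}$ is an unbiased estimate of $T_j(2p-1)$.

*Proof of Theorem 2.2(a).* Let $\tau$ and $\Delta$ be as in the theorem. Set
$$d=\max\{1,\lfloor1/(4\tau)\rfloor\},\qquad\eta=\varepsilon/m,\qquad K=\lceil m^3/\eta\rceil.$$
Then $d\le m$, $e^{d^2/m}\le e\,n^{1/16}$ and $\eta\le\min\{\varepsilon,\Delta\}$.

Let $\Lambda'$ be the profile with $v$ rounded to $U_K$, and let $\Lambda''$ have both $v$ and $p$ rounded. For a profile with $v\in U_K$, let $\mathbf M$ be the vector of moments $\mathbb E[\mathbf 1(v=t)T_j(2p-1)]$, for $t\in U_K$ and $0\le j\le d$. Since $|T_j'|\le j^2$ on $[-1,1]$,
$$\|\mathbf M(\Lambda'')-\mathbf M(\Lambda')\|_1\le d^3/K\le\eta.$$

Averaging the unbiased estimates over the $n$ examples gives a vector $\hat{\mathbf M}$ with
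$$\mathbb E\|\hat{\mathbf M}-\mathbf M(\Lambda')\|_1\le e(K+1)(m+1)^2n^{-7/16}\le\eta/100.$$
So with probability $0.99$ this error is at most $\eta$. Assume that this happens.

The auditor minimizes $\mathrm{cost}(u)$ over all laws of $(u,v,p)$ on $U_K^3$ whose profile $\hat\Lambda$ satisfies $\|\mathbf M(\hat\Lambda)-\hat{\mathbf M}\|_1\le2\eta$. This is a linear program of polynomial size. The auditor accepts if the value is at most $\varepsilon+2\eta$.

The profile $\Lambda''$ is feasible. By Lemma 4.1, the value is at most $\mathsf{rCE}(\Lambda)+2/K$. So the auditor accepts if $\mathsf{rCE}(\Lambda)\le\varepsilon$.

Conversely, suppose that it accepts. Then the optimal profile has $\mathsf{rCE}(\hat\Lambda)\le\varepsilon+2\eta$. A polynomial bounded by $1$ has Chebyshev coefficients bounded by $2$, so $\rho_d(\hat\Lambda,\Lambda')\le6\eta$. Theorem 5.3 applies with $a\le\varepsilon+8\eta\le9\varepsilon$, and gives $\mathsf{rCE}(\Lambda)\le\mathsf{rCE}(\Lambda')+\eta\le\varepsilon+O(\Delta)$. ∎

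## 6 The Quadratic Barrier with Repeated Labels

We modify the example from the introduction. Most points will have $p=1/2$, and a small fraction will be informative. In one instance the informative points carry exactly enough information to justify the predictions. In the other they fall short by a constant factor, although their low moments are the same.

**Lemma 6.1.** *For every $k\ge1$ there are symmetric random variables $\zeta_0,\zeta_1\in[-1/2,1/2]$, each taking $O(k)$ values, with the same first $2k$ moments. Moreover $\zeta_1$ is never $0$, and $a_\nu=\mathbb E|\zeta_\nu|$ satisfies*
$$a_1\le\frac{15}k,\qquad a_1-a_0\ge\frac1{80k}.$$

*Proof.* Squaring (4) gives $J_k(\sin\theta)=\sum_{|l|\le2k-2}h_le^{2il\theta}$. Here $h_l\ge0$, $\sum_lh_l=k^4$ and $h_0=(2k^3+k)/3$.

Let $L=3k$, and for $\nu\in\{0,1\}$ let $\Theta_\nu=\{\pi(j+\nu/2)/L:0\le j<L\}$. If $F(\theta)=\sum_lF_le^{2il\theta}$ converges absolutely, then
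$$\frac1L\sum_{\theta\in\Theta_\nu}F(\theta)=\sum_{t\in\mathbb Z}(-1)^{\nu t}F_{tL}. \tag{5}$$

Pick $\theta\in\Theta_\nu$ with probability $J_k(\sin\theta)/(Lh_0)$, and let $\zeta_\nu=\pm\frac12\sin\theta$ with a uniform sign. For $0\le j\le k$, all frequencies of $J_k(\sin\theta)\sin^{2j}\theta$ are smaller than $L$ in absolute value. By (5), the probabilities sum to $1$ and the even moments up to order $2k$ agree. The odd moments vanish.

Next take $F(\theta)=J_k(\sin\theta)|\sin\theta|$. The Fourier coefficients of $|\sin\theta|$ are $2/(\pi(1-4l^2))$, which are negative for $l\ne0$. Hence $F_{tL}<0$ for all $t\ne0$, and
$$|F_{\pm L}|\ge k^4\cdot\frac2{4\pi(5k)^2}=\frac{k^2}{50\pi}.$$
By (5),
$$a_1-a_0=\frac1{h_0}\sum_{t\text{ odd}}|F_{tL}|\ge\frac1{25\pi k}\ge\frac1{80k}.$$

Finally, $F(\theta)\le|\sin\theta|^{-3}$, and $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. Since $\Theta_1$ is symmetric about $\pi/2$,
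$$a_1\le\frac1{2Lh_0}\cdot2\sum_{j\ge0}\Big(\frac L{2j+1}\Big)^3\le\frac{15}k.\qquad∎$$

**Lemma 6.2.** *For $k\ge1$ and $\varepsilon\in(0,1/4]$ there are profiles $\Lambda_0,\Lambda_1$, each with $O(k)$ atoms, such that*
$$\mathsf{rCE}(\Lambda_1)\le\varepsilon,\qquad\mathsf{rCE}(\Lambda_0)\ge\varepsilon+c\min\{1/k,\sqrt{\varepsilon/k}\}.$$
*In both profiles $v$ is independent of $p$. The law of $v$ and the first $2k$ moments of $p$ are the same in both.*

*Proof.* Set
$$\kappa=\min\{1/2400,\sqrt{\varepsilon/a_1}\},\qquad\alpha=\kappa a_1+(\varepsilon-\kappa^2a_1).$$
Then $\kappa a_1\le\alpha<1/2$. Let $\sigma$ be a uniform sign and let $\chi\sim\mathrm{Bernoulli}(\kappa)$, with $\sigma,\chi,\zeta_\nu$ independent. Define $\Lambda_\nu$ by
$$v=1/2+\sigma\alpha,\qquad p=1/2+\chi\zeta_\nu.$$

Under $\Lambda_1$, let $\sigma'=\mathrm{sign}(\zeta_1)$ if $\chi=1$, and $\sigma'=\sigma$ otherwise. By symmetry, $\mathbb E[p\mid\sigma']=1/2+\sigma'\kappa a_1$. So $u=1/2+\sigma'\kappa a_1$ is calibrated. Since $\Pr[\sigma'\ne\sigma]=\kappa/2$,
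$$\mathbb E|u-v|=(\alpha-\kappa a_1)+2\kappa a_1\cdot\kappa/2=\varepsilon.$$

Under $\Lambda_0$, Jensen's inequality shows that every calibrated $u$ has $\mathbb E|u-1/2|\le\mathbb E|p-1/2|=\kappa a_0$. Therefore
$$\mathbb E|u-v|\ge\alpha-\kappa a_0=\varepsilon+\kappa(a_1-a_0-\kappa a_1)\ge\varepsilon+\frac\kappa{160k}.$$
The claim follows from $a_1\le15/k$. ∎

**Lemma 6.3.** *Suppose that two laws of $p$ have the same first $2k$ moments. Then the resulting laws of $m$ labels are equal if $m\le2k$, and are always within total variation $4me^{-2k^2/m}$.*

*Proof.* Given $p$, the probability of any event determined by the labels is a polynomial $P(p)=\sum_{j\le m}b_jT_j(2p-1)$. This proves the first claim.

For complex $p=(1+\cos\phi)/2$ with $|\mathrm{Im}\,\phi|=t$, we have
$$|P(p)|\le(|p|+|1-p|)^m=\cosh^mt\le e^{mt^2/2}.$$
For $j\ge1$, the number $b_j/2$ is the $j$th Fourier coefficient of $P$ as a function of $\phi$. Shifting the contour by $t=j/m$ gives $|b_j|\le2e^{-j^2/(2m)}$. The two expectations of $P$ differ by at most $2\sum_{j>2k}|b_j|$. ∎

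*Proof of Theorem 2.2(b).* Let $k=\min\{m,\lceil2\sqrt{m\log n}\rceil\}$, so $k=\Theta(1/\tau)$. Let $g=c\min\{1/k,\sqrt{\varepsilon/k}\}=\Theta(\Delta)$ be the gap in Lemma 6.2, and let $\delta=\min\{\varepsilon,g\}/20$. Apply that lemma with $\varepsilon-\delta$ in place of $\varepsilon$. The gap remains at least $0.9g$.

Take the uniform distribution on $N$ points, and draw the pairs $(f(x),f^*(x))$ independently from $\Lambda_\nu$. With probability $0.99$, the resulting profile is within total variation $O(\sqrt{k/N})$ of $\Lambda_\nu$. If $N\ge(2k/\varepsilon)^C$, then (1) and Lemma 4.1(c) place both $\mathsf{dCE}$ and $\mathsf{rCE}$ within $\delta$ of $\mathsf{rCE}(\Lambda_\nu)$. So both are at most $\varepsilon$ if $\nu=1$, and both are at least $\varepsilon+g/2$ if $\nu=0$.

If also $N\ge100n^2$, the auditor's draws are distinct with probability $0.99$. Reveal all of $f$, and $m$ labels for every draw. The predictor has the same law in both cases and is independent of $f^*$. For distinct draws, Lemma 6.3 shows that the laws of the labels are equal or within total variation $4mn\cdot n^{-8}\le0.01$. The two views are therefore within total variation $0.02$, and no auditor can be correct with probability $2/3$ in both cases. ∎

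*Proof of Corollary 2.3.* Use the same random instances with $k=m$. Among $s\le N^{m/(m+1)}/10$ samples, some point occurs more than $m$ times with probability at most $s^{m+1}/N^m\le0.01$. Outside this event, the two views have the same law. ∎

An arbitrarily small perturbation makes $f$ injective in these instances. The upper distance of [BGHN23] then equals $\mathsf{dCE}$. So Corollary 2.3 also holds for the upper distance, which is the setting of [GSTT26].

## 7 Tree Calibration

We now define the measure behind Theorem 2.4. Fix integers $b\ge2$ and $r\ge1$, and a shift $\xi\in[0,1)$.

The root of the tree is $[0,1]$. For $1\le j\le r$, the nodes at depth $j$ are the nonempty sets
$$[0,1]\cap\big[\xi+ib^{-j},\ \xi+(i+1)b^{-j}\big),\qquad i\in\mathbb Z.$$
These partitions are nested. Let $I_j(v)$ be the node at depth $j$ that contains $v$. For uniform $\xi$, we have $\Pr[I_j(u)\ne I_j(v)]\le b^j|u-v|$.

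A *weighting* assigns to each node a nonempty closed interval $A\subseteq[-1,1]$, so that the interval of a child lies inside that of its parent. One should think of $A$ as the range of weights used below the node. Put
$$\varphi_A(z)=\min_{s\in A}sz,\qquad g_j(A,A',z)=\min\{\varphi_{A'}(z)-\varphi_A(z),\ b^{-j}\}\quad(A'\subseteq A).$$
Note that $0\le g_j\le b^{-j}$, and that $g_j$ is $2$-Lipschitz in $z$.

**Definition 7.1.** Given a weighting, write $A_j(v)$ for the interval of $I_j(v)$, and set
$$\Phi(v,z)=\varphi_{A_0}(z)+\sum_{j=0}^{r-1}g_j\big(A_j(v),A_{j+1}(v),z\big).$$
The *tree calibration error* $\mathsf{treeCE}_\xi(\Lambda)$ is the maximum of $\mathbb E\,\Phi(v,p-v)$ over all weightings.

Without the caps $b^{-j}$, the sum telescopes and the maximum is the usual binned calibration error of the leaves. The caps limit what any one point can gain from a refinement at each scale. The all-zero weighting shows that $\mathsf{treeCE}_\xi\ge0$.

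**Theorem 7.2.** *For every shift $\xi$, we have $\mathsf{rCE}\le2\,\mathsf{treeCE}_\xi+2b^{-r}$. For a uniformly random shift, $\mathbb E_\xi\,\mathsf{treeCE}_\xi\le(rb+1)\,\mathsf{rCE}$.*

*Proof of Theorem 7.2 (Part 1).* Let $U$ contain one point from each leaf, and take $s$ from (2). Assign to each node $I$ the convex hull of $s(U\cap I)$. This is a weighting.

Fix $(v,z)$. Write $\varphi_j=\varphi_{A_j(v)}(z)$ and $\psi=\min_{t\in U}(|t-v|+s(t)z)$. Restricting $t$ to $I_j(v)$ shows that
$$\psi\le\varphi_j+b^{-j}\qquad(0\le j\le r).$$

If no increment $\varphi_{j+1}-\varphi_j$ exceeds its cap, then $\Phi(v,z)=\varphi_r\ge\psi-b^{-r}$. Otherwise, let $j$ be the first index at which the cap is exceeded. The earlier terms telescope and the later ones are nonnegative, so $\Phi(v,z)\ge\varphi_j+b^{-j}\ge\psi$. Taking expectations and using (2) proves the claim. ∎

*Proof of Theorem 7.2 (Part 2).* Fix a calibrated correction $u$ and any weighting. The $j$th term of the sum in $\Phi$ lies in $[0,b^{-j}]$ and depends on $v$ only through $I_{j+1}(v)$. Hence
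$$\Phi(v,z)\le\Phi(u,z)+d_\xi(u,v),\qquad d_\xi(u,v)=\sum_{j=0}^{r-1}b^{-j}\,\mathbf 1\big(I_{j+1}(u)\ne I_{j+1}(v)\big).$$

Let $s(u)$ be the left endpoint of $A_r(u)$. Removing the caps gives
$$\Phi(u,z)\le\varphi_{A_r(u)}(z)\le s(u)z\le s(u)(p-u)+|u-v|.$$
The term $s(u)(p-u)$ has mean zero. So $\mathsf{treeCE}_\xi\le\mathbb E\,d_\xi(u,v)+\mathbb E|u-v|$. Finally, $\mathbb E_\xi\,d_\xi(u,v)\le rb\,|u-v|$. ∎

## 8 Estimating the True Distance Using Few Labels

### 8.1 Averaging at Polylogarithmic Cost

Say that a vector $\theta\in\mathbb R^Q$ has *price* $P(\cdot)$ if, for every $\sigma\in(0,1]$, at most $P(\sigma)/\sigma^2$ labels give an estimate $\hat\theta$ with $\mathbb E\|\hat\theta-\theta\|_\infty^2\le\sigma^2$. We take $P$ to be nonincreasing.

**Lemma 8.1.** *Suppose that each vector $\theta_i\in[-2,2]^Q$ has price $P$, and that we can sample the index $i$ without using labels. Then $\mathbb E_i\theta_i$ has price*
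$$O\big(\log(2Q)\log^2(4/\sigma)\big)\cdot P(\sigma/4).$$

*Proof.* We use Nemirovski's inequality [DGVW10]: independent mean-zero vectors $X_t\in\mathbb R^Q$ satisfy
$$\mathbb E\Big\|\sum_tX_t\Big\|_\infty^2\le O(\log2Q)\sum_t\mathbb E\|X_t\|_\infty^2.$$

Let $h=\lceil\log_2(2/\sigma)\rceil$. For $0\le l\le h$, let $\hat\theta_{i,l}$ be an estimate of $\theta_i$ with accuracy $2^{-l}$, and let $\hat\theta_{i,-1}=0$. Put $Y_l=\hat\theta_{i,l}-\hat\theta_{i,l-1}$, with the same random $i$ in both terms. By the triangle inequality, $\mathbb E\|Y_l\|_\infty^2\le9\cdot4^{-l}$.

For each $l$, average
$$n_l=\big\lceil C\log(2Q)(h+1)4^{-l}/\sigma^2\big\rceil$$
independent copies of $Y_l$, and add these averages. The mean of the result telescopes to $\mathbb E\hat\theta_{i,h}$, which is within $\sigma/2$ of $\mathbb E_i\theta_i$. By Nemirovski's inequality, the mean squared deviation from this mean is $O(\log2Q)\sum_l4^{-l}/n_l\le\sigma^2/4$.

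One copy of $Y_l$ uses at most $2\cdot4^lP(\sigma/4)$ labels. Since $4^{-l}/\sigma^2\ge1/16$, the ceilings lose only a constant factor. Summing over $l$ gives the stated price. ∎

### 8.2 Estimating Tree Calibration

*Proof of Theorem 2.4.* Let $b=\lceil(4/\varepsilon)^{1/r}\rceil$, so that $b\le5\varepsilon^{-1/r}$ and $2b^{-r}\le\varepsilon/2$.

*Step 1: a pool of examples.* Draw $O((rb/\varepsilon)^2)$ examples, and let $\hat\Lambda$ be their profile, which we do not know. Draw a uniform shift $\xi$. By Lemma 4.4, Theorem 7.2 and Markov's inequality, with probability $0.98$ we have
$$|\mathsf{rCE}(\hat\Lambda)-\mathsf{rCE}(\Lambda)|\le\frac\varepsilon{1000(rb+1)},\qquad\mathsf{treeCE}_\xi(\hat\Lambda)\le100(rb+1)\,\mathsf{rCE}(\hat\Lambda). \tag{6}$$
From now on, expectations are over the pool, and we ignore nodes that contain none of its predictions. We can sample from the pool conditioned on any node without using labels.

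*Step 2: a dynamic program.* Rounding all endpoints of a weighting down to multiples of $\gamma=1/\lceil20(2r+1)/\varepsilon\rceil$ preserves nesting. It changes $\Phi$ by at most $(2r+1)\gamma\le\varepsilon/20$. We consider only such intervals. There are $Q=\mathrm{poly}(1/\varepsilon)$ pairs of them.

Set $F_I\equiv0$ for each leaf $I$. For a node $I$ at depth $j<r$ and a child $J$ of $I$, define
$$\begin{aligned}
G_J(A,A')&=\mathbb E[g_j(A,A',z)\mid v\in J],\\
V_J(A)&=\max_{A'\subseteq A}\big(G_J(A,A')+F_J(A')\big),\\
F_I(A)&=\mathbb E[V_{I_{j+1}(v)}(A)\mid v\in I].
\end{aligned}$$
All entries of these vectors lie in $[0,2]$, because $\sum_jb^{-j}\le2$. Once the interval of a node is fixed, the subtrees of its children can be optimized separately. So the best rounded weighting has value
$$\max_A\big(\mathbb E\varphi_A(z)+F_{\rm root}(A)\big). \tag{7}$$

*Step 3: the price of the dynamic program.* For a single example, the mean of $\lceil\sigma^{-2}\rceil$ labels estimates $p$ with root mean square error at most $\sigma/2$. Hence the vectors $(g_j(A,A',z))_{A,A'}$ and $(\varphi_A(z))_A$ of that example have price $2$.

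We will request accuracy $\varepsilon/400$ at the root. Each level of the recursion below reduces the requested accuracy by a factor of at most $8$, and $8^r\le\varepsilon^{-3}$. So every requested accuracy is $\varepsilon^{O(1)}$, and each use of Lemma 8.1 multiplies the price by at most $L=O(\log^3(1/\varepsilon))$.

By Lemma 8.1, each $G_J$ has price $2L$, and so does $(\mathbb E\varphi_A(z))_A$. Suppose that the vectors $F_J$ at depth $j+1$ have price $P_{j+1}$, where $P_r=0$. A maximum is $1$-Lipschitz in the $\ell_\infty$ norm. Estimating $G_J$ and $F_J$ to accuracy $\sigma/2$ therefore shows that $V_J$ has price $4(2L+P_{j+1})$. Lemma 8.1, with the random child as the index, then gives
$$P_j\le4L(2L+P_{j+1}).$$
It follows that $P_0\le(CL)^{r+1}$.

*Step 4: the output.* Estimate both vectors in (7) to accuracy $\varepsilon/400$. This uses the stated number of labels. By Chebyshev's inequality and Step 2, with probability $0.99$ we obtain $\mathsf{treeCE}_\xi(\hat\Lambda)$ within $\varepsilon/10$. Let $\hat e$ be twice this estimate. Theorem 7.2 and (6) give
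$$\mathsf{rCE}(\Lambda)-\varepsilon\le\hat e\le200(rb+1)\,\mathsf{rCE}(\Lambda)+\varepsilon.$$
There are $O(r)$ recursive calls per label, and each handles vectors of length at most $Q$. This gives the running time. ∎

### 8.3 Additive Error on Arbitrary Domains

*Proof of Theorem 2.5.* It suffices to achieve error $O(\varepsilon)$. Let $K=\lceil1/\varepsilon\rceil$.

*The randomized distance.* By Lemmas 4.1 and 4.3, $\mathsf{rCE}$ is within $O(\varepsilon)$ of the maximum of $\mathbb ER_s$ over those $s:U_K\to[-1,1]$ whose values are multiples of $1/K$. There are $Q=(2K+1)^{K+1}$ such functions. For a single example, the vector $(R_s(v,p))_s$ is bounded by $2$ and is $1$-Lipschitz in $p$, so it has price $2$. Lemma 8.1 estimates its mean with $\tilde O(\varepsilon^{-3})$ examples and labels.

*The true distance.* Let $\beta=\varepsilon^3$, and let $H$ be the set of points seen in $O(\beta^{-1}\log(1/\beta))$ draws. With probability $0.99$, it contains every point of probability above $\beta$. In that case $|\mathrm{opt}_H-\mathsf{dCE}|=O(\varepsilon)$ by Lemma 4.2.

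Give each draw $x$ a nominal pair $(v',p')\in U_K^2$, obtained by rounding $f(x)$ and the mean of $K^2$ labels. For $x\in H$, compute this pair once and reuse it. For other points, use fresh labels on each draw. By Markov's inequality, with probability $0.99$ over the labels used on $H$,
$$\mathbb E|v-v'|+\mathbb E|p-p'|=O(\varepsilon).$$

Define the *type* of a draw to be $x$ itself if $x\in H$, and its nominal pair otherwise. Let $\pi$ be the law of the type. Let $\mathrm{opt}(\pi)$ be the least cost, computed with nominal pairs, of a randomized map from types to $U_K$ that is deterministic on $H$.

A map on types induces a randomized map on $\mathcal X$. Conversely, a randomized map on $\mathcal X$ induces a map on types, by conditioning on the type. Both operations preserve determinism on $H$. Lemma 4.1(c) therefore gives $|\mathrm{opt}(\pi)-\mathrm{opt}_H|=O(\varepsilon)$.

There are at most $|H|+(K+1)^2$ types. So $\mathrm{poly}(1/\varepsilon)$ further draws give an empirical law $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$, with probability $0.99$. Replacing $\pi$ by $\hat\pi$ changes the cost of every map by at most $2\varepsilon$. We output $\mathrm{opt}(\hat\pi)$, which can be computed by solving one linear program for each map $H\to U_K$. ∎
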